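\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CK}{\mathcal{E}^{\mathrm{CK}}}
\newcommand{\PI}{\mathcal{E}^{\mathrm{PI}}}

\title{Sharp Worst-Case Error Bounds for Choosing a Winner in a Debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal must decide between two debaters, knowing that the one who should win has at least $r$ times as many verifiable arguments as the other. How often must the best rule fail? In the common knowledge model of Heckett and Conitzer, we determine the best guarantee that depends only on $r$, up to a factor $1+o(1)$ as $r\to\infty$. Its order is $r^{-\frac14\log_2 r-0.0430\ldots}(\log r)^{-3/2}$. When the debaters have at least $m$ and at most $n$ arguments, we determine the logarithm of the worst-case error asymptotically as $m/n\to\infty$, uniformly in $n$. In the private information model, we show that the worst-case error is exactly $n/(m+n)$ whenever $m\ge n$.
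\end{abstract}

\section{Introduction}

A judge who cannot investigate a question can still listen to two experts who disagree about it. If arguments can be checked, the expert who is right will tend to have more of them to choose from. Heckett and Conitzer~\cite{HC} showed that a rule announced in advance can detect this advantage even though each expert speaks only once. Suppose that the desired winner has at least $m$ actions, that the desired loser has at most $n$, and that each knows what the other can say. Their main error bound then decays faster than every power of $r=m/n$. Their lower bound, $(2n-m)/(2m)$, says nothing once $r\ge2$. So how reliable can such a debate be made? In this paper we find the asymptotically exact answer.

{\bf Running example.} In the example of~\cite{HC}, two economists each show a politician four precedents concerning the minimum wage. One has 32 precedents to draw on and the other has 8, so $m=\binom{32}{4}$, $n=\binom84$ and $r=3596/7$. The error guarantee obtained there is $3.5\cdot10^{-5}$. Ours is $6.4\cdot10^{-8}$. The politician may wonder whether some much more elaborate rule would give a much better guarantee from the same ratio. For large ratios, we prove that it would not.

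\subsection{Related Work}

{\em Debate design} with hard evidence was studied by Glazer and Rubinstein~\cite{GR}, and debate was proposed as a tool for AI safety by Irving, Christiano and Amodei~\cite{ICA}. Our model is that of~\cite{HC}, as is the idea of randomly highlighting actions. The rate that their Corollary 5.2 extracts from their Theorem 5.1 is $r^{-\Theta(\log\log r)}$. That theorem can be pushed further: its parameter choice $\alpha=r^{-1/2}\log_2^3r$ gives $r^{-(1/4-o(1))\log_2r}$. For private information, they place the worst-case error between $n/(2m)$ and $n/(m+n)$.

{\em Domination in tournaments}, where random constructions go back to Erd\H{o}s~\cite{Erdos}, supplies the closest earlier lower bound. Ben Daniel~\cite[Theorem H.3]{BD} considers the least probability, over tournaments on $N$ vertices, that a random $t$-set is dominating. For suitable $t$ he shows that it is $2^{-L^2/4+O(L+1)}$, where $L=\log_2(N/t)$. His paper develops a Brouwer fixed point with a variable exponent and combines it with H\"older's inequality~\cite[Lemmas 2.1 and 3.2]{BD}. The coefficient $1/4$ and this method should be credited to that work. Our Lemmas~\ref{fixed} and~\ref{holder} are two-sided versions of those two lemmas. The fixed point also resembles a quantal response equilibrium~\cite{MP}.

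The tournament estimate leaves a factor polynomial in the ratio undetermined. For debates we remove this factor entirely, which requires a lossless treatment of the integer number of actions that the loser uses and of the many ways of selecting them. A policy, unlike a tournament, can also treat the two sides differently, and for some $n$ this changes even the coefficient $1/4$. We make no new claim about the tournament problem itself.

\subsection{Our Results}

Our main result, Theorem~\ref{main}, gives an explicit function
\[
\Phi(r)=\Theta\Big(r^{-\frac14\log_2r-\frac12\log_2\frac{2}{e\ln2}}\,(\log r)^{-3/2}\Big)
\]
such that the best common knowledge guarantee depending only on $r$ is $(1+o(1))\Phi(r)$. The upper bound holds for every $n$. The matching lower bound applies to all policies, including randomized ones, whenever $n/\log^2r\to\infty$ and $n=r^{o(1)}$.

Theorem~\ref{alln} covers every $n$ at a coarser precision: it determines the logarithm of the worst-case error up to a factor $1+o(1)$ as $r\to\infty$. There are three regimes. For small $n$ the principal should highlight every action. For $n$ somewhat above $\log_2r$, it is optimal to highlight all actions of one agent and few actions of the other. For larger $n$, it is optimal to highlight few actions of each.

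Finally, Theorem~\ref{private} closes the private information gap for all $m\ge n$: the worst-case error is $n/(m+n)$.

\section{Setups}

We recall the model of~\cite{HC}. Throughout, $i\in\{1,2\}$ is an agent and $j=3-i$ is its opponent.

\begin{definition}
A \emph{distinguishing debate game} $(A,S,P,C_w,C_l)$ has a finite action set $A$, a finite scenario set $S$ with distribution $P$, and sets $C_w(s),C_l(s)\subseteq A$ of actions available to the desired winner and the desired loser. Both agents can also always play a default action $\delta\notin A$. A \emph{policy} specifies the probability $M_i(x,y)$ that agent $i$ wins when it plays $x$ and its opponent plays $y$, subject to $M_1(x,y)+M_2(y,x)=1$.
\end{definition}

The principal announces a policy, a scenario is drawn, and a fair coin determines which agent is the desired winner. The agents learn their roles and move simultaneously, each trying to win.

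\begin{definition}
In a \emph{common knowledge} game (CKDDG) both agents see both available sets. In a \emph{private information} game (PIDDG) each sees only its own set, so that they play a zero-sum Bayesian game. In both cases, the \emph{error} of a policy is the probability that the desired loser wins under optimal play.
\end{definition}

\begin{definition}
For positive integers $m\ge n$, let $\CK(m,n)$ be the supremum of the minimum error over all CKDDGs with $|C_w(s)|\ge m$ and $|C_l(s)|\le n$ for every $s$. Define $\PI(m,n)$ in the same way for PIDDGs.
\end{definition}

We write $\log$ for $\log_2$ and $H(t)=-t\ln t-(1-t)\ln(1-t)$. Asymptotic notation refers to $r\to\infty$. Put
\[
b=\ln2,\qquad\theta=2-\frac1b=0.557\ldots,\qquad\ell=\log\frac{2r}{eb}=\log r+0.0860\ldots,
\]
and define
\begin{align*}
\psi(\ell)&=\min_{k_1,k_2\in\mathbb Z}\left[(k_1+k_2+2\theta-\ell)^2+(2b-1)(k_1-k_2)^2\right],\\
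\Phi(r)&=\frac{2e^{H(\theta)}}{\sqrt\pi}\,\ell^{-3/2}\,2^{-(\ell^2-\psi(\ell))/4}.
\end{align*}
The function $\psi$ is continuous with period $2$, and every minimizer has $|k_1-k_2|\le1$.

\section{Initial Observations}

We begin with the principal's side. A \emph{highlighting policy} with parameters $\beta_1,\beta_2\in(0,1]$ and $p_1,p_2>0$, where $p_1+p_2=1$, is sampled as follows. Each action in $A$ is highlighted for agent $i$ with probability $\beta_i$. Each pair of opposing highlighted actions is awarded to agent $i$ with probability $p_i$. These choices are independent, and their outcomes are announced. A highlighted action defeats any unhighlighted action, including $\delta$, and all other pairs are decided by a fair coin. The policies of~\cite{HC} are the case $\beta_1=\beta_2$, $p_1=p_2$.

\begin{lemma}\label{highlight}
Fix a scenario in which the desired winner $j$ has at least $m$ actions in $A$. Condition on the set of highlighted actions available to agent $i$, and let $k$ be its size. Put $f_k=(1-\beta_jp_j^k)^m$. Then the expected value of the game to $i$ is at most $f_k$. If $k\ge1$, it is also at most $f_k/k+f_{k-1}$.
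\end{lemma}
\begin{proof}
Except with probability at most $f_k$, agent $j$ has a highlighted action defeating all $k$ actions, and then the value is $0$.

Now let $k\ge1$. Call one of the $k$ actions \emph{isolated} if $j$ has a highlighted reply defeating the other $k-1$. The number $Z$ of actions that are not isolated has $\E Z\le kf_{k-1}$. If $Z<k$, agent $j$ can choose an isolated action uniformly and play its reply. This holds $i$ to $1/(k-Z)\le(1+Z)/k$. The bound $(1+Z)/k$ is trivial if $Z=k$. Since the value is nonzero with probability at most $f_k$, its expectation is at most $(f_k+\E Z)/k$.
\end{proof}

\begin{proposition}\label{explicit}
Suppose that $m\ge rn$, and that a CKDDG satisfies $|C_w(s)|\ge m$ and $|C_l(s)|\le n$ except with probability $\varepsilon$. For all $\alpha_1,\alpha_2\in(0,1]$ and $p_1,p_2>0$ with $p_1+p_2=1$, some policy has error at most
\[
\varepsilon+\sum_{i=1}^2\frac{1+\alpha_i}{2}\,\Sigma_i,\qquad\text{where}\quad\Sigma_i=\sum_{k\ge0}\frac{\alpha_i^k\exp(-r\alpha_jp_j^k)}{k!\,\max(k,1)}.
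\]
\end{proposition}
\begin{proof}
Take $\beta_i=\alpha_i/n$. In a scenario obeying the size bounds, the desired loser $i$ has $k$ highlighted actions with probability at most $\alpha_i^k/k!$, and $f_k\le\exp(-r\alpha_jp_j^k)$. In Lemma~\ref{highlight}, the terms $f_0$ and $f_k/k$ therefore contribute at most $\Sigma_i$. After shifting the index, the terms $f_{k-1}$ contribute at most $\alpha_i\Sigma_i$. Some policy does at least as well as the average.
\end{proof}

In the running example, $\alpha_i=1/5$ and $p_i=1/2$ give error below $6.4\cdot10^{-8}$; see Appendix~\ref{example}.

We turn to the loser's side. Our first step replaces game values by a quantity that is easier to estimate.

\begin{definition}
A \emph{contest} on a finite set $X$ is a pair $T_1,T_2:X^2\to[0,1]$ with $T_1(x,y)+T_2(y,x)=1$. Let $\mu$ be uniform on $X$. For a tuple $\mathbf y$, write $\mathbf y_I$ for the subtuple indexed by $I$, and put
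\[
F_j(\mathbf y)=\E_{x\sim\mu}\prod_tT_j(x,y_t),\qquad
Q_i=\E_{\mathbf y\sim\mu^n}\max_{\emptyset\ne I\subseteq\{1,\dots,n\}}\frac{(1-F_j(\mathbf y_I))^m}{|I|+3}.
\]
Let $\mathcal Q(m,n)$ be the infimum of $(Q_1+Q_2)/2$ over all contests on all finite sets.
\end{definition}

By continuity, the infimum is unchanged if we allow only contests with values in $(0,1)$.

\begin{lemma}\label{reduce}
We have $\CK(m,n)\ge\mathcal Q(m,n)$. For every positive integer $d$, we also have $\CK(dm,dn)\ge\mathcal Q(m,n)/m$.
\end{lemma}
\begin{proof}
Let $A=X$ have size $N$. Give the desired winner a uniform $m$-subset and the desired loser an independent uniform $n$-subset. Fix a policy $M$. Replacing the subsets by independent uniform draws with replacement changes the error by at most $m^2/N$. We make this replacement and let $N\to\infty$ at the end.

Call $x\in X$ \emph{strong} for agent $i$ if $M_i(x,\delta)\ge1/2$, and fix an agent $i_0$ with $M_{i_0}(\delta,\delta)\ge1/2$. Define a contest $T$ as follows. It agrees with $M$ when both actions are strong for the agents playing them. If exactly one is strong, that action wins. If neither is strong, agent $i_0$ wins.

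Suppose that $j$ holds exactly $x_1,\dots,x_m$ and that $i$ holds at least $y_1,\dots,y_k$, where $k\ge1$. We claim that $i$ can secure $\Pi/(k+3)$ under $M$, where
\[
\Pi=\prod_{a=1}^m\Big(1-\prod_{t=1}^kT_j(x_a,y_t)\Big).
\]
If no $y_t$ is strong, then $\Pi=0$ unless $i=i_0$ and no $x_a$ is strong. In that case $\delta$ secures $1/2$. Otherwise, say $y_1$ is strong. Put weight $2$ on $y_1$, weight $2$ on $\delta$, and weight $1$ on each other $y_t$, for a total of $k+3$. The weighted payoff is at least $1$ against $\delta$ and against every $x_a$ that is not strong. Against a strong $x_a$ we have $M_j(x_a,y_t)\le T_j(x_a,y_t)$, so the weighted payoff is at least
\begin{equation}\label{union}
\sum_t(1-T_j(x_a,y_t))\ge1-\prod_tT_j(x_a,y_t)\ge\Pi.
\end{equation}
This proves the claim. The expectation of $\Pi$ over the $x_a$ is $(1-F_j(y_1,\dots,y_k))^m$. Applying this to the best subtuple of the loser's draws proves the first inequality.

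For the second, take $A=X\times\{1,\dots,d\}$, and give an agent the whole block $\{x\}\times\{1,\dots,d\}$ in place of $x$. Let $T_i(x,y)$ be the value to $i$ under $M$ when $i$ holds block $x$ and $j$ holds block $y$, each together with $\delta$. The loser chooses $(a,t)$ uniformly and plays an optimal strategy for block $y_t$ against block $x_a$. By~\eqref{union} this secures $\Pi/(mk)$, and we conclude as before.
\end{proof}

Which actions should the loser hope to hold? We will use the actions that would survive the opponent's attack if the roles were reversed. This description is circular, so it calls for a fixed point. Write each real $\kappa>0$ as $\kappa=k+\vartheta$ with $k\in\mathbb Z$ and $\vartheta\in(0,1]$, and set
\[
\phi_\kappa(u)=(1-\vartheta)u^k+\vartheta u^{k+1}.
\]
We likewise write $\kappa_i=k_i+\vartheta_i$.

\begin{lemma}\label{fixed}
Let $m>n$ and $1\le\Lambda<m$, and consider a contest with values in $(0,1)$. There are distributions $q_1,q_2$ on $X$ and numbers $\kappa_1,\kappa_2\in(0,n]$ such that, with
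\[
u_i(x)=\E_{y\sim q_j}T_i(x,y),\quad p_i=\E_{q_i}u_i,\quad z_i=\E_\mu\phi_{\kappa_j}(u_i),\quad w_i=\frac{\phi_{\kappa_j}(u_i)}{z_i},\quad W_i=\frac{\phi_{\kappa_j}(p_i)}{z_i},
\]
the following hold for both agents:
\begin{enumerate}
\item[(a)] $q_i=w_i\mu$ and $p_1+p_2=1$;
\item[(b)] $mz_i\ge\min(\max(\kappa_i,1),\Lambda)$, with equality if $\kappa_j<n$;
\item[(c)] $\E_{q_i}w_i^{1/(k_j+1)}\le W_i^{1/(k_j+1)}$ and $1\le W_i\le mp_i^{k_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from arbitrary distributions $q_1,q_2$ and numbers $\lambda_1,\lambda_2\in[1,\Lambda]$. The quantity $m\E_\mu\phi_\kappa(u_i)$ is jointly continuous in $(\kappa,q_j)$, and decreases strictly from $m$ to $0$ as $\kappa$ ranges over $(0,\infty)$. It therefore equals $\lambda_i$ at a unique $\kappa$, which depends continuously on $(q_j,\lambda_i)$. Let $\kappa_j$ be the smaller of this number and $n$. Now replace $q_i$ by $w_i\mu$ and $\lambda_i$ by $\min(\max(\kappa_i,1),\Lambda)$. By Brouwer's theorem this map has a fixed point. There (a) and (b) hold, with $p_1+p_2=1$ following from the definition of a contest.

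The function $\phi_{\kappa_j}^{1/(k_j+1)}$ is a geometric mean of $k_j+1$ nonnegative affine functions on $[0,1]$, so it is concave. Jensen's inequality gives the first part of (c). Its left side equals $\E_\mu w_i^{1+1/(k_j+1)}\ge1$, so $W_i\ge1$. Finally, $z_i\ge1/m$ and $\phi_{\kappa_j}(p_i)\le p_i^{k_j}$.
\end{proof}

\begin{lemma}\label{holder}
In the setting of Lemma~\ref{fixed}, let $g:X\to(0,\infty)$ and put $\|g\|=(\E_{q_i}g^{1/(m-1)})^{m-1}$. For every integer $k\ge1$,
\begin{equation}\label{hold}
\E_{\mathbf y\sim q_i^k}\frac{(1-F_j(\mathbf y))^m}{\prod_tg(y_t)}\ge\frac{(1-\E_\mu u_j^k)^m}{\|g\|^k}.
\end{equation}
In particular,
\begin{equation}\label{crude}
Q_i\ge\frac{(1-z_j)^m}{(n+3)\,W_i^{k_i+1}}.
\end{equation}
\end{lemma}
\begin{proof}
H\"older's inequality gives $(\E Y)^m\le\E[Y^m/Z]\,(\E Z^{1/(m-1)})^{m-1}$ for $Y\ge0$ and $Z>0$. Take $Y=1-F_j(\mathbf y)$, whose mean is $1-\E_\mu u_j^k$, and $Z=\prod_tg(y_t)$. This proves~\eqref{hold}.

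For~\eqref{crude}, take $g=w_i$ and $k=k_i+1\le n$. The left side of~\eqref{hold} becomes $\E_{\mu^k}(1-F_j)^m\le(n+3)Q_i$. On the right, $\E_\mu u_j^k\le z_j$. Also $\|w_i\|\le W_i$ by (c) and the monotonicity of power means, since $k_j+1\le m-1$.
\end{proof}

We record one more elementary fact. In the series $H(\frac{1-\xi}2)=b-\sum_{k\ge1}\frac{\xi^{2k}}{2k(2k-1)}$, the coefficients of the sum add up to $b$. Bounding $\xi^{2k}$ by $\xi^4$ for $k\ge2$ gives
\begin{equation}\label{entropy}
H\Big(\frac{1-\xi}2\Big)\ge(1-\xi^2)\Big(b+\big(b-\tfrac12\big)\xi^2\Big)\qquad(|\xi|\le1).
\end{equation}

\section{Error Bounds}

We start with common knowledge. To see what to expect, suppose that the desired winner has about $2^k$ highlighted actions. The desired loser then needs about $k$ highlighted actions to block all of them, which happens with probability roughly $(2^k/r)^k$. This is smallest at $k=\frac12\log r$, where it equals $r^{-\frac14\log r}$. The following theorem makes the calculation exact and shows that no other kind of policy has an asymptotically better guarantee in terms of $r$.

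\begin{theorem}\label{main}
As $r\to\infty$,
\[
\sup_{m\ge rn}\CK(m,n)=(1+o(1))\,\Phi(r).
\]
More precisely:
\begin{enumerate}
\item[(i)] If $m\ge rn$ and a CKDDG satisfies $|C_w(s)|\ge m$ and $|C_l(s)|\le n$ except with probability $\varepsilon$, then some policy has error at most $\varepsilon+(1+o(1))\Phi(r)$. The $o(1)$ term depends only on $r$.
\item[(ii)] If $r=m/n$, $n/\ell^2\to\infty$ and $\log n=o(\ell)$, then $\CK(m,n)\ge\mathcal Q(m,n)\ge(1-o(1))\Phi(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from (i), and from (ii) with $n=\lceil\ell^3\rceil$ and $m=\lceil rn\rceil$, since then $\Phi(m/n)=(1+o(1))\Phi(r)$. Part (i) is Proposition~\ref{explicit} with the parameters chosen in Appendix~\ref{upper}.

For (ii), consider a contest with values in $(0,1)$. We must show that $(Q_1+Q_2)/2\ge(1-o(1))\Phi(r)$, so we may assume $Q_1,Q_2\le2\Phi(r)$. Apply Lemma~\ref{fixed} with $\Lambda=\ell^{3/2}$, and note that $\log m=(1+o(1))\ell$. All estimates below are uniform over such contests.

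\emph{Step 1: locating the fixed point.} By (c), $k_i\log(1/p_j)\le\log m$. Suppose that $\kappa_i<n$. Then $mz_j\le\ell^{3/2}$ by (b), so~\eqref{crude} and $Q_i\le2\Phi(r)$ give
\[
(k_i+1)\log W_i\ge(1/4-o(1))\ell^2.
\]
Since $W_i\le m$, it follows that $k_i\ge(1/4-o(1))\ell$, and hence that $p_j\ge1/17$.

Without loss of generality $p_2\le1/2$. Then $k_1\le\log m$, so $\kappa_1<n$, and so $p_1\le16/17$. This in turn gives $k_2=O(\ell)$ and $\kappa_2<n$. The previous paragraph thus applies to both agents, and with (b) we obtain
\begin{equation}\label{located}
\kappa_i=\Theta(\ell),\qquad\log W_i=\Theta(\ell),\qquad\tfrac1{17}\le p_i\le\tfrac{16}{17},\qquad mz_i=\kappa_i.
\end{equation}

\emph{Step 2: shifting the density.} Let $D=n\ell=2^{o(\ell)}$. We claim that
\begin{equation}\label{shift}
\|w_i+D\|\le(1+O(\ell^{-2}))W_i.
\end{equation}
Put $\rho=1/(2k_j+2)=\Theta(1/\ell)$, $U=(w_i/W_i)^\rho$ and $V=((w_i+D)/W_i)^\rho$. By (c), $\E_{q_i}U^2\le1$. We bound $V$ on three ranges.
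\begin{itemize}
\item If $w_i\ge\sqrt{W_i}$, then $V\le(1+D/\sqrt{W_i})\,U\le(1+D/\sqrt{W_i})(1+U^2)/2$.
\item If $\ell^{-3}\le w_i<\sqrt{W_i}$, then $U\le W_i^{-\rho/2}=1-\Omega(1)$ and $V\le U(1+D\ell^3)^\rho=U+o(1)$. Hence $V\le U+(1-U)^2/2=(1+U^2)/2$.
\item If $w_i<\ell^{-3}$, then $V\le1$. This range has $q_i$-probability at most $\ell^{-3}$, because $q_i=w_i\mu$.
\end{itemize}
So $\E_{q_i}V\le1+D/\sqrt{W_i}+\ell^{-3}=1+O(\ell^{-3})$. Since $\rho\ge1/(m-1)$, we have $\|w_i+D\|\le W_i(\E_{q_i}V)^{1/\rho}$, which proves~\eqref{shift}.

\emph{Step 3: selecting the loser's actions.} Let $h=w_i/(w_i+D)$, so that $\E_\mu h\le1/D$. Given $\mathbf y\in X^n$, form a random set $I$ by including each index $t$ independently with probability $h(y_t)$. We bound the maximum in the definition of $Q_i$ from below by an average over this $I$, keeping only two sizes:
\[
Q_i\ge\sum_{k\in\{k_i,k_i+1\}}\binom nk\frac{(1-1/D)^{n-k}}{k+3}\,\E_{\mathbf y\sim\mu^k}\Big[(1-F_j(\mathbf y))^m\prod_th(y_t)\Big].
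\]
The last expectation is the left side of~\eqref{hold} for $g=w_i+D$. For both values of $k$, Jensen's inequality and~\eqref{located} give
\[
\E_\mu u_j^k\le\big(\E_\mu u_j^{k_i+1}\big)^{k_i/(k_i+1)}\le z_j\,m^{1/(k_i+1)}=O(\ell/m).
\]
Hence $(1-\E_\mu u_j^k)^m=(1-o(1))\exp(-m\E_\mu u_j^k)$. Using~\eqref{shift}, $k^2=o(n)$ and $n=o(D)$, we get
\[
Q_i\ge(1-o(1))\sum_{k\in\{k_i,k_i+1\}}\frac{(n/W_i)^k}{k\cdot k!}\exp(-m\E_\mu u_j^k).
\]
The weighted arithmetic-geometric mean inequality and Stirling's formula give, for $B_0,B_1>0$ and $\kappa=k+\vartheta\to\infty$,
\begin{gather}
B_0+B_1\ge e^{H(\vartheta)}B_0^{1-\vartheta}B_1^\vartheta,\label{amgm}\\
(k\cdot k!)^{1-\vartheta}\big((k+1)(k+1)!\big)^\vartheta=(1+o(1))\sqrt{2\pi}\,\kappa^{3/2}(\kappa/e)^\kappa.\label{stirling}
\end{gather}
Apply these with $\kappa=\kappa_i$. The weighted average of the two numbers $m\E_\mu u_j^k$ is exactly $mz_j=\kappa_j$, and $n/W_i=\kappa_i/(r\phi_{\kappa_j}(p_i))$. Therefore
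\begin{equation}\label{fine}
Q_i\ge(1-o(1))\frac{e^{H(\vartheta_i)-G_i}}{\sqrt{2\pi}\,\kappa_i^{3/2}},\qquad\text{where}\quad G_i=\kappa_i\ln\big(r\phi_{\kappa_j}(p_i)\big)+\kappa_j-\kappa_i.
\end{equation}

\emph{Step 4: optimizing.} The bound now depends on the contest only through $\kappa_1$, $\kappa_2$ and $p_1$. From~\eqref{fine} and $Q_i\le2\Phi(r)$ we have $G_1,G_2\ge b\ell^2/4-O(1)$. Lemma~\ref{optimize} in the appendix shows that this forces $\kappa_i=\ell/2+O(1)$, $\vartheta_i=\theta+o(1)$ and $G_1+G_2\le\frac b2(\ell^2-\psi(\ell))+o(1)$. Substituting in~\eqref{fine} gives
\[
\frac{Q_1+Q_2}2\ge\sqrt{Q_1Q_2}\ge(1-o(1))\Phi(r).\qedhere
\]
\end{proof}

A principal who knows that $n$ is small can do better, since the loser may be unable to hold enough highlighted actions at all. To describe the gain, define for $\nu\ge1$
\[
\gamma(\nu)=\max\left\{\frac14,\ \sup_{0<p<1}\frac{1+\nu\log(1-p)}{\log(1/p)}\right\}.
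\]
The fraction can exceed $1/4$ only if $1/16<p<1/2$ and $\nu<11$. It does exceed $1/4$ for $\nu$ near $1$: taking $p=1/4$ shows that $\gamma(1)>0.29$.

\begin{theorem}\label{alln}
Let $r=m/n$, $R=-m\log(1-2^{-n})$ and $\nu=\max(1,n/\ell)$. As $r\to\infty$, uniformly over $n\ge1$,
\[
\log\frac1{\CK(m,n)}=(1+o(1))\max\{R,\ \gamma(\nu)\ell^2\}.
\]
\end{theorem}
\begin{proof}
We first construct policies. Lemma~\ref{highlight} with $\beta_i=1$ and $p_i=1/2$ gives error at most $2^{-R}$, and Theorem~\ref{main}(i) gives error at most $2^{-(1/4-o(1))\ell^2}$. Suppose that $\gamma(\nu)>1/4$. Then $n\le\nu\ell<11\ell$, and the supremum is attained at some $p_1\in(1/16,1/2)$. With $p_2=1-p_1$ we have $1+\nu\log p_2>1/4$. Take
\[
\beta_1=1,\qquad\beta_2=\ell^3p_2^{-\nu\ell}/m=2^{-(1+o(1))(1+\nu\log p_2)\ell}.
\]
If agent 1 is the desired loser, then $f_k\le e^{-\ell^3}$ for all $k\le n$. If agent 2 is the desired loser, the same holds for $k\le k^*=\log(m/\ell^3)/\log(1/p_1)$. Agent 2 then has more than $k^*$ highlighted actions with probability at most $2^n\beta_2^{k^*}=2^{-(1+o(1))\gamma(\nu)\ell^2}$. This proves the upper bound on the error.

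For the lower bound, first let $n>\ell^3$. Put $n_0=\lfloor\ell^3\rfloor$, $d=\lfloor n/n_0\rfloor$ and $m_0=\lceil m/d\rceil$, so that $r\le m_0/n_0\le2r+1$. Lemma~\ref{reduce} and Theorem~\ref{main}(ii) give
\[
\CK(m,n)\ge\CK(dm_0,dn_0)\ge\mathcal Q(m_0,n_0)/m_0\ge2^{-(1/4+o(1))\ell^2},
\]
which suffices.

Now let $n\le\ell^3$, so that $L=\log m=(1+o(1))\ell$. Take any contest with values in $(0,1)$ and apply Lemma~\ref{fixed} with $\Lambda=\ell^{3/2}$. By~\eqref{crude} and (c),
\begin{equation}\label{cost}
\log(1/Q_i)\le k_i\log W_i-m\log(1-z_j)+O(\ell),\qquad0\le\log W_i\le L+k_j\log p_i.
\end{equation}
It is enough to show that $\log(1/Q_i)\le(1+o(1))\max\{R,\gamma(\nu)\ell^2\}$ for one agent $i$. By (b), the following cases are exhaustive up to exchanging the agents.

\emph{Case 1: $\kappa_1,\kappa_2<n$.} Then $mz_1,mz_2\le\ell^{3/2}$, so it suffices to show that $\min_ik_i\log W_i\le L^2/4$. This is clear if $k_1k_2=0$. Otherwise put $\sigma=k_1+k_2$ and $\omega=k_2/\sigma$. By~\eqref{cost}, Gibbs' inequality and~\eqref{entropy},
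\[
\omega k_1\log W_1+(1-\omega)k_2\log W_2\le\omega(1-\omega)\,\sigma\Big(2L-\frac{\sigma H(\omega)}b\Big)\le\frac{b\,\omega(1-\omega)}{H(\omega)}L^2\le\frac{L^2}4.
\]

\emph{Case 2: $\kappa_1=n$ and $z_1\le\max(\ell^{3/2}/m,\,2^{-n}/\ell)$.} Then $\log(1/Q_2)\le k_2\log W_2+o(\ell^2+R)$. If $R\ge\ell^5$, we are done because $k_2\log W_2\le nL=o(R)$. Otherwise $m2^{-n}\le R<\ell^5$, so $n\ge(1-o(1))\ell$ and $k_1=n-1=(1+o(1))\nu L$. The inequality $L+k_1\log p_2\ge0$ now gives $\nu\log(1/p_2)\le1+o(1)$, and hence $p_1\le1/2+o(1)$. Since $k_2\le L/\log(1/p_1)$,
\[
k_2\log W_2\le L^2\,\frac{1+\nu\log p_2+o(1)}{\log(1/p_1)}\le(\gamma(\nu)+o(1))\ell^2.
\]

\emph{Case 3: $\kappa_1=\kappa_2=n$ and $z_1,z_2>2^{-n}/\ell$.} Here $W_1W_2z_1z_2=(p_1p_2)^n\le4^{-n}$. Since $W_1,W_2\ge1$, both are at most $\ell^2$, and $z_j\le2^{-n}$ for some $j$. Moreover $n-1\le L$ by~\eqref{cost}, as $\min(p_1,p_2)\le1/2$. Thus $\log(1/Q_i)\le R+O(\ell\log\ell)$.
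\end{proof}

We now turn to private information. As in the lower bound of~\cite{HC}, the loser will borrow a strategy from an imagined debate between equals. There both agents are imagined to have every action. We instead imagine that both have $n$ random actions, so that the loser can follow the borrowed strategy exactly.

\begin{theorem}\label{private}
For all integers $m\ge n\ge1$, we have $\PI(m,n)=\dfrac n{m+n}$.
\end{theorem}
\begin{proof}
The upper bound is due to~\cite[Theorem 5.3]{HC}. If the principal ranks all agent-action pairs uniformly at random, above $\delta$, and favors the higher-ranked action, then the desired loser holds the best available pair with probability at most $n/(m+n)$.

For the lower bound, let $r=m/n$ and $|A|=N$. Give the desired winner a uniform $m$-subset and the desired loser an independent uniform $n$-subset. Fix a policy $M$. Consider the finite Bayesian game under $M$ in which both agents privately receive independent uniform $n$-subsets. Let $Y_1,Y_2$ be the independent actions played in one of its equilibria, and put
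\[
u_j(x)=\E M_j(x,Y_i),\qquad\Gamma_j(v)=\mathbb P[u_j(Y_j)\le v].
\]
In equilibrium, agent $j$ maximizes $u_j$ over its available actions. If $N_v$ elements of $A$ have $u_j\le v$, then
\[
\Gamma_j(v)\le\mathbf 1[u_j(\delta)\le v]\,(N_v/N)^n.
\]

In the real game, let the desired loser $i$ use this equilibrium strategy. The two sets are independent, so the best response of $j$ again maximizes $u_j$. The maximum is at most $v$ with probability
\[
\mathbf 1[u_j(\delta)\le v]\binom{N_v}m\Big/\binom Nm\ \ge\ \mathbf 1[u_j(\delta)\le v]\Big(\frac{N_v}N\Big)^m-\frac{m^2}N\ \ge\ \Gamma_j(v)^r-\frac{m^2}N.
\]
Thus $j$ wins with probability at most $J_j+m^2/N$, where $J_j=\int_0^1(1-\Gamma_j(v)^r)\,dv$.

Let $U_j$ be the quantile of $u_j(Y_j)$, with atoms spread uniformly using independent randomness. Then $U_j$ is uniform on $[0,1]$, the pairs $(Y_1,U_1)$ and $(Y_2,U_2)$ are independent, and the events $u_j(Y_j)>v$ and $U_j>\Gamma_j(v)$ agree almost surely. Consequently
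\[
J_j=\int_0^1\E\big[rU_j^{r-1}\mathbf 1[u_j(Y_j)>v]\big]dv=\E\big[rU_j^{r-1}u_j(Y_j)\big]=\E\big[rU_j^{r-1}M_j(Y_j,Y_i)\big].
\]
Since $M_1(Y_1,Y_2)+M_2(Y_2,Y_1)=1$, we have
\[
J_1+J_2\le\E\big[r\max(U_1,U_2)^{r-1}\big]=\frac{2r}{r+1}.
\]
The error of $M$ is therefore at least $1/(r+1)-m^2/N$. Let $N\to\infty$.
\end{proof}

\section{Future research}

Outside the range of Theorem~\ref{main}(ii), we have determined only the logarithm of the common knowledge error. Does $\CK(m,n)=(1+o(1))\Phi(m/n)$ persist when $n$ is arbitrarily large compared with the ratio? The block construction in Lemma~\ref{reduce} loses too much to decide this.

Our hard games also draw the available actions without any structure. In the running example, the actions are all four-element subsets of a body of evidence. It would be interesting to know how much a principal can gain from structure of this kind.

\appendix

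\section{Theorem~\ref{main} Proof Details}

In this appendix $G_i$ is the function of $\kappa_1,\kappa_2,p_1$ defined in~\eqref{fine}, with $p_2=1-p_1$. Put
\[
\sigma=\kappa_1+\kappa_2,\qquad\Delta=\kappa_1-\kappa_2,\qquad\tau=\ell\big(p_1-\tfrac12\big).
\]
Define
\[
c(\vartheta,p)=\ln(1-\vartheta+\vartheta p)-\vartheta\ln p-\ln\frac2{eb},
\]
which is smooth on $[0,1]\times[1/17,16/17]$. Then $\ln(r\phi_\kappa(p))=b\ell+\kappa\ln p+c(\vartheta,p)$, and so
\begin{equation}\label{G}
G_i=b\ell\kappa_i+\kappa_1\kappa_2\ln p_i+\kappa_ic(\vartheta_j,p_i)+\kappa_j-\kappa_i.
\end{equation}
Since $1-\theta/2=1/(2b)$, the function $c(\cdot,1/2)$ and its derivative vanish at $\theta$. Its second derivative is $-(2-\vartheta)^{-2}\le-1/4$. Hence
\begin{equation}\label{concave}
c(\theta,1/2)=0,\qquad c(\vartheta,1/2)\le-(\vartheta-\theta)^2/8.
\end{equation}

\subsection{Lower Bound Proof Completion}

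\begin{lemma}\label{local}
If $\kappa_i=\ell/2+O(1)$ and $\vartheta_i=\theta+o(1)$ for both agents, and $\tau=O(1)$, then
\begin{align*}
G_1-G_2&=\ell\,(b\Delta+\tau+o(1)),\\
G_1+G_2&\le\tfrac b2\big(\ell^2-(\sigma-\ell)^2+\Delta^2\big)-\tau^2+o(1).
\end{align*}
The second relation is an equality if $\vartheta_1=\vartheta_2=\theta$.
\end{lemma}
\begin{proof}
We substitute in~\eqref{G}. The first relation follows from $\ln(p_1/p_2)=4\tau/\ell+O(\ell^{-3})$ and $c(\vartheta_j,p_i)=o(1)$.

For the second, use $\kappa_1\kappa_2=(\sigma^2-\Delta^2)/4$ and $\ln(p_1p_2)=-2b-4\tau^2/\ell^2+O(\ell^{-4})$. The terms not involving $c$ then sum to the stated right side. Next, replace $p_1,p_2$ by $1/2$ in $\kappa_1c(\vartheta_2,p_1)+\kappa_2c(\vartheta_1,p_2)$. This changes the sum by $o(1)$, since the two first-order terms are $\pm\frac\tau2\,\partial_pc(\theta,1/2)+o(1)$ with opposite signs. Now apply~\eqref{concave}.
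\end{proof}

\begin{lemma}\label{optimize}
Suppose that $\kappa_i=\Theta(\ell)$, $p_i\in[1/17,16/17]$ and $G_i\ge b\ell^2/4-O(1)$ for both agents. Then $\kappa_i=\ell/2+O(1)$, $\vartheta_i=\theta+o(1)$ and $G_1+G_2\le\frac b2(\ell^2-\psi(\ell))+o(1)$.
\end{lemma}
\begin{proof}
Let $\xi=\Delta/\sigma$, $\omega=\kappa_2/\sigma=(1-\xi)/2$ and $\eta=\sqrt{(\vartheta_1-\theta)^2+(\vartheta_2-\theta)^2}$. Note that $\omega$ is bounded away from $0$ and $1$. By~\eqref{G}, the average $\bar G=\omega G_1+(1-\omega)G_2$ equals
\[
\frac{\sigma(1-\xi^2)}4\Big[2b\ell+\kappa_2\ln p_1+\kappa_1\ln p_2+c(\vartheta_2,p_1)+c(\vartheta_1,p_2)\Big]+\sigma\xi^2.
\]
Pinsker's inequality gives
\[
\kappa_2\ln p_1+\kappa_1\ln p_2\le-\sigma H(\omega)-2\sigma(\omega-p_1)^2.
\]
Put $\chi=p_1-1/2$. Taylor expansion in $p$ and~\eqref{concave} give
\[
c(\vartheta_2,p_1)+c(\vartheta_1,p_2)\le-\eta^2/8+O(\eta|\chi|+\chi^2)\le-\eta^2/16+O(\chi^2).
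\]
Here $\chi^2\le2(\omega-p_1)^2+\xi^2/2$. Since $\sigma\to\infty$, half of the Pinsker term absorbs the resulting multiple of $(\omega-p_1)^2$. Completing the square in $\sigma$, we obtain
\[
\bar G\le\frac{1-\xi^2}4\left[\frac{b^2\ell^2}{H(\omega)}-H(\omega)\Big(\sigma-\frac{b\ell}{H(\omega)}\Big)^2-\sigma^2(\omega-p_1)^2-\frac{\sigma\eta^2}{16}\right]+O(\ell\xi^2).
\]
By~\eqref{entropy}, $(1-\xi^2)b^2/H(\omega)\le b-\Omega(\xi^2)$. Therefore
\[
\bar G\le\frac{b\ell^2}4-\Omega\left(\ell^2\xi^2+\Big(\sigma-\frac{b\ell}{H(\omega)}\Big)^2+\ell^2(\omega-p_1)^2+\ell\eta^2\right).
\]
The hypothesis forces each of the four terms in parentheses to be $O(1)$. So $\xi=O(1/\ell)$ and $H(\omega)=b+O(\ell^{-2})$, and then $\kappa_i=\ell/2+O(1)$, $\tau=O(1)$ and $\eta=o(1)$. Thus Lemma~\ref{local} applies.

Since $\bar G\le b\ell^2/4$ and both $G_i$ are at least $b\ell^2/4-O(1)$, we have $G_1-G_2=O(1)$. Lemma~\ref{local} now gives $\tau=-b\Delta+o(1)$ and
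\[
G_1+G_2\le\tfrac b2\big(\ell^2-(\sigma-\ell)^2-(2b-1)\Delta^2\big)+o(1).
\]
Finally, $\sigma-\ell=k_1+k_2+2\theta-\ell+o(1)$ and $\Delta=k_1-k_2+o(1)$, and both are bounded. The definition of $\psi$ completes the proof.
\end{proof}

\subsection{Upper Bound Proof Completion}\label{upper}

Let $k_1,k_2$ attain $\psi(\ell)$ and put $\kappa_i=k_i+\theta$. Then $\kappa_i=\ell/2+O(1)$ and $|\Delta|\le1$. For $\tau\in[-1,1]$, set $\tau_1=\tau$, $\tau_2=-\tau$ and
\[
p_i=\frac12+\frac{\tau_i}\ell,\qquad\alpha_i=\frac{e^{\zeta_i/\ell}\,\kappa_i}{r\phi_{\kappa_j}(p_i)},
\]
where the bounded numbers $\zeta_1,\zeta_2$ are defined by
\begin{equation}\label{zeta}
b(2\kappa_j-\ell)+(2b^2-1)\tau_i+\frac{b\zeta_j}2=\ln\frac\theta{1-\theta}.
\end{equation}
The estimates below are uniform in $\tau$, which we choose at the end. At $p=1/2$, the function $p/(1-\theta p)$ has value $b$ and derivative $4b^2$. Hence
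\begin{align*}
\ln(\alpha_i/\kappa_i)&=-b\ell+b\kappa_j-\tau_i+o(1),\\
p_i\,r\alpha_jp_j^{k_i}&=e^{\zeta_j/\ell}\kappa_j\frac{p_i}{1-\theta p_i}=b\kappa_j+2b^2\tau_i+\frac{b\zeta_j}2+o(1).
\end{align*}
In particular, $\alpha_i=2^{-\ell/2+o(\ell)}$ tends to $0$.

In the series $\Sigma_i$, the ratio of term $k+1$ to term $k$ is
\[
\frac{\alpha_i\max(k,1)}{(k+1)^2}\exp\big(p_i\,r\alpha_jp_j^k\big).
\]
This is at least $2^{\ell/2-o(\ell)}$ for $k<k_i$ and at most $2^{-\ell/4+o(\ell)}$ for $k>k_i$. So terms $k_i$ and $k_i+1$ make up a fraction $1-o(1)$ of the sum. By~\eqref{zeta} their ratio tends to $\theta/(1-\theta)$, which is the equality case of~\eqref{amgm}. Using~\eqref{stirling} and $r\alpha_j\phi_{\kappa_i}(p_j)=\kappa_j+\zeta_j/2+o(1)$, we get
\[
\Sigma_i=(1+o(1))\frac{\exp\big(H(\theta)-G_i+(\zeta_i-\zeta_j)/2\big)}{\sqrt{2\pi}\,(\ell/2)^{3/2}}.
\]
By Lemma~\ref{local}, $\ln(\Sigma_2/\Sigma_1)=\ell(b\Delta+\tau+o(1))$. The left side is continuous in $\tau$, and $|b\Delta|\le b<1$. So for large $r$ we can choose $\tau$ with $\Sigma_1=\Sigma_2$, and this choice satisfies $\tau=-b\Delta+o(1)$. The equality case of Lemma~\ref{local} then gives $G_1+G_2=\frac b2(\ell^2-\psi(\ell))+o(1)$. Therefore
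\[
\Sigma_1=\Sigma_2=\sqrt{\Sigma_1\Sigma_2}=(1+o(1))\Phi(r).
\]
The parameters $\alpha_i$ and $p_i$ depend only on $r$, so Proposition~\ref{explicit} proves Theorem~\ref{main}(i).

\section{Economic Example Parameter Setting}\label{example}

Take $r=3596/7$, $\alpha_i=1/5$ and $p_i=1/2$ in Proposition~\ref{explicit}. In units of $10^{-8}$, the terms $k=3,4,5,6$ of $\Sigma_i$ are less than $0.12$, $2.72$, $2.16$ and $0.30$, and all other terms together are less than $0.02$. The error is thus at most $1.2\cdot5.32\cdot10^{-8}<6.4\cdot10^{-8}$.

\end{document}
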